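\documentclass[aps,pre]{revtex4}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\mean}[1]{\left\langle #1 \right\rangle}
\newcommand{\smean}[1]{\langle #1 \rangle}
\newcommand{\ii}{{\rm i}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Sharp stability limits for higher moments of a model membrane potential\\under stochastic synaptic input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A cortical neuron integrates an incessant stream of synaptic events, and it is the rare large excursions of its membrane potential that reach threshold. These excursions are analyzed here for Hillenbrand's model of linearly summed postsynaptic potentials with amplitude factor $\gamma$, for which stability conditions were known for the first two moments. I prove the following. (i) For Poisson input, and $p$ a positive even integer or a sufficiently large real number, the $p$th absolute moment of the potential converges at every input rate if and only if $\gamma\le 16/[e(p+2)]$. (ii) For Poisson input and $\gamma\le4/e$, the stationary distribution has a power-law tail. The infimum of its exponent over all rates is $16/(e\gamma)-2$ up to an explicit error, and the error is absent for small $\gamma$. (iii) For renewal input of high rate, with intervals having all moments and coefficient of variation $c>0$, a stationary state exists if $e\gamma c^2<8$ and does not exist if $e\gamma c^2>8$. In the first case, if the reversal potentials are not all equal, the stationary potential tends with increasing rate to a randomly modulated oscillation with a Student distribution.
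\end{abstract}

\maketitle

\section{Introduction}

Between action potentials, the membrane of a cortical neuron is kept in motion by thousands of synapses. When the mean potential lies below threshold, firing is caused by fluctuations. One then needs to know the frequency of large fluctuations, which the mean and the variance do not determine.

Hillenbrand \cite{Hillenbrand02} studied a model in which postsynaptic potentials (PSPs) of finite rise time add linearly, each with an amplitude equal to a factor $\gamma$ times the momentary driving force. He derived iterations for the first two moments and conditions for their convergence. For Poisson input he found that the variance limit at high input rates is $\gamma=4/e$, and he read off from a plot that $\gamma\le1.2$ suffices at all rates. From the same two moments he argued that individual trajectories keep oscillating if the synaptic reversal potentials are widely dispersed.

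In this paper, I show that $4/e$ is the first member of a sequence of sharp limits that hold uniformly in the input rate. For Poisson input and every even $p\ge2$, the $p$th moment converges at all rates precisely when
\begin{equation}
\label{main}
\gamma\le\frac{16}{e\,(p+2)}\ .
\end{equation}
The same is true for all sufficiently large real $p$, but not for $p<0.61$ (Theorems \ref{th_even} and \ref{th_real}). For renewal input of high rate, I also locate the point at which the stationary state itself is lost, and I derive the limiting form of the oscillations (Theorem \ref{th_osc}). The relation to earlier work on random oscillators and on neural models is discussed in Sec.\ \ref{discussion}.

\section{Modeling the synaptic drive\label{model}}

Synaptic inputs arrive at times $t_1<t_2<\ldots$ with reversal potentials $s_1,s_2,\ldots$, measured from rest. The membrane potential is \cite{Hillenbrand02}
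\begin{equation}
\label{V}
V(t)=\gamma\sum_{t_i<t}\left[s_i-V(t_i)\right]\frac{t-t_i}{\tau}\,\exp\!\left(1-\frac{t-t_i}{\tau}\right)\ ,
\end{equation}
where $\tau$ is the rise time of a PSP and $\gamma>0$. I write the intervals as $t_{j+1}-t_j=\rho\tau\xi_j$ with $\smean{\xi}=1$, so that $1/\rho$ is the input rate in units of $1/\tau$.

The following assumptions hold throughout. The $\xi_j$ and the $s_j$ are two independent sequences of independent, identically distributed variables. The variable $\xi>0$ has a density, finite moments of all orders, and variance $c^2$. The variable $s$ is bounded and not identically zero, with variance $\sigma^2$. Poisson input means that $\xi$ is exponential, so that $c=1$. I use the abbreviations
\begin{equation}
\kappa:=e\gamma\ ,\qquad \epsilon:=\sqrt{\kappa\rho}\ ,\qquad C_p:=p\,(p+2)\ .
\end{equation}

Let $x_j:=V(t_j)$ and $y_j:=\epsilon\sum_{i<j}(s_i-x_i)e^{-(t_j-t_i)/\tau}$. Up to the scale of $y$, the vector $w_j=(x_j,y_j)$ is the Markov chain of Ref.\ \cite{Hillenbrand02}. It starts at $w_1=0$ and obeys
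\begin{equation}
\label{chain}
w_{j+1}=A_jw_j+B_j\ ,\qquad
A=e^{-\rho\xi}\,U(\xi)\ ,\qquad
U(\xi):=\begin{pmatrix}1&\epsilon\xi\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-\epsilon&1\end{pmatrix}\ ,\qquad
B=\epsilon s\,e^{-\rho\xi}\begin{pmatrix}\epsilon\xi\\1\end{pmatrix}\ .
\end{equation}
As in Ref.\ \cite{Hillenbrand02}, averages are taken at a fixed number of inputs. The ``$p$th moment'' is $\smean{|x_j|^p}$, and it ``converges'' if it has a finite limit for $j\to\infty$.

\section{Analysis and results}

We first reduce the convergence of moments to the growth of products of the matrices $A_j$. For Poisson input we then bound this growth at all rates, beginning with even orders. Finally we return to general interval distributions and follow individual trajectories at high rates.

\subsection{The stationary state and its tail\label{tail}}

Define
\begin{equation}
L:=\lim_{j\to\infty}\frac1j\mean{\ln\|A_j\cdots A_1\|}\ ,\qquad
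\nu(p):=\lim_{j\to\infty}\mean{\|A_j\cdots A_1\|^p}^{1/j}\ .
\end{equation}
By submultiplicativity, both limits exist and are infima. The function $\ln\nu(p)$ is convex, vanishes at $0$, and is at least $pL$. If $L<0$, then $\smean{\ln\|A_j\cdots A_1\|}<0$ for some $j$, and so $\nu(p)<1$ for small $p>0$. Hence there is an $\alpha\in[0,\infty]$ with
\begin{equation}
\{p>0:\nu(p)<1\}=(0,\alpha)\ ,
\end{equation}
and $\alpha>0$ is equivalent to $L<0$.

We need two theorems on iterated random affine maps, stated here for $\|A\|$ and $|B|$ having all moments.

(BP) If no proper affine subspace is almost surely invariant, a stationary distribution exists if and only if $L<0$; see Theorem 2.5 of Ref.\ \cite{BougerolPicard92}.

(GL) Suppose that $0<\alpha<\infty$, that the maps have no common fixed point, and that $\smean{\|A\|^\alpha\|A^{-1}\|^\delta}<\infty$ for some $\delta>0$. Suppose also that the closed semigroup generated by the support of $A$ leaves no finite union of lines invariant and contains a matrix with a simple dominant eigenvalue. Then, for stationary $w$ and $v\to\infty$, the measure $v^\alpha\,{\rm Prob}(w/v\in\cdot\,)$ converges on continuity sets bounded away from $0$. The limit is nonzero, homogeneous, and invariant under the random map $w\mapsto Aw$. This is Theorem C of Ref.\ \cite{GuivarchLePage16}, which extends Ref.\ \cite{Kesten73}.

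Let us check the hypotheses. For $\xi\ne\xi'$, the matrix $U(\xi)U(\xi')^{-1}$ is a nontrivial shear. Its only finite orbit of lines is the $x$ axis, which $U(\xi)$ does not preserve. Thus no finite union of lines through the origin, and no affine line, is invariant. A common fixed point would satisfy $y=e^{-\rho\xi}[y+\epsilon(s-x)]$ for several $\xi$. This forces $y=0$ and $x=s$, then $x=e^{-\rho\xi}x$, and hence $s\equiv0$, which is excluded.

The semigroup generated by the $U(\xi)$ is unbounded, for otherwise its closure would be a compact group containing a shear. Since $\det U=1$, some normalized sequence $\Pi_k/\|\Pi_k\|$ of its elements, with $\|\Pi_k\|\to\infty$, tends to a matrix $\Pi_\infty$ of rank one. By irreducibility there is an element $\Pi$ with ${\rm tr}(\Pi\,\Pi_\infty)\ne0$. Then $|{\rm tr}(\Pi\,\Pi_k)|\to\infty$, which gives a simple dominant eigenvalue. Lastly, $\|A\|^\alpha\|A^{-1}\|^\alpha=\|U\|^{2\alpha}$ has a finite mean.

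The limit measure in (GL) cannot be concentrated on the $y$ axis, because $A$ moves that axis. It therefore gives positive weight to $\{|x|>1\}$, which by homogeneity is a continuity set. Thus, for $0<\alpha<\infty$,
\begin{equation}
\label{pareto}
\lim_{v\to\infty}v^\alpha\,{\rm Prob}(|x|>v)\in(0,\infty)
\end{equation}
in the stationary state.

Now $w_j$ has the same distribution as $\sum_{i<j}A_1\cdots A_{i-1}B_i$. For $p<\alpha$ this series converges in $p$th mean, and its sum has the unique stationary distribution. For $p\ge\alpha>0$, the $p$th moment diverges by Eq.\ (\ref{pareto}) and Fatou's lemma. For $\alpha=0$, no moment can stay bounded. Otherwise the $x_j$ would be tight, and so would the $y_j$, as one sees by solving the first component of Eq.\ (\ref{chain}) for $y_j$. A limit point of the time-averaged distributions would then be stationary, contrary to (BP).

For Poisson input, $\alpha$ is finite. Indeed, the product of $N$ matrices $A$, one with $\xi=1$ and the others with $\xi=0$, has determinant $e^{-2\rho}$ and trace $e^{-\rho}(2-N\epsilon^2)$. For large $N$, this product and all nearby ones map a fixed double cone into itself and stretch its vectors by some factor $a>1$ or more. Such products have a probability $\pi_0>0$, so that $\nu(p)^N\ge\pi_0a^p$. We have shown the following.

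\begin{theorem}
\label{th_tail}
The $p$th moment converges for $0<p<\alpha$ and is unbounded for all other $p>0$. A stationary distribution exists if and only if $\alpha>0$. It has the tail (\ref{pareto}) if $\alpha$ is finite, which is always the case for Poisson input.
\end{theorem}

\subsection{Growth of moments for Poisson input\label{growth}}

In this and the next two sections the input is Poissonian. To separate growth from damping, put, for $\mu\ge0$,
\begin{equation}
K(p,\mu):=\lim_{j\to\infty}\mean{e^{-\epsilon^2\mu(\xi_1+\ldots+\xi_j)}\,\|U(\xi_j)\cdots U(\xi_1)\|^p}^{1/j}\ ,\qquad
g(p):=\inf\{\mu\ge0:K(p,\mu)<1\}\ .
\end{equation}
The function $K$ is nonincreasing in $\mu$, with $K(p,0)\ge1$ and $K(p,\infty)=0$. By H\"older's inequality, $\ln K$ is jointly convex, and hence $g$ is convex. Note that $g$ depends on $\gamma$ and $\rho$ only through $\epsilon$. Since $\nu(p)=K(p,p/\kappa)$,
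\begin{equation}
\label{criterion}
g(p)<p/\kappa\ \Longrightarrow\ p<\alpha\ ,\qquad\qquad g(p)>p/\kappa\ \Longrightarrow\ p\ge\alpha\ .
\end{equation}

Introduce the operators
\begin{equation}
T\phi(x,y):=\phi(x,y-\epsilon x)\ ,\qquad {\cal L}:=\epsilon\,y\partial_x+T-1\ ,\qquad
P\phi(w):=\mean{e^{-\epsilon^2\mu\xi}\,\phi(U(\xi)w)}\ .
\end{equation}
Because $\xi$ is exponential, an integration by parts gives $P\,(1+\epsilon^2\mu-\epsilon y\partial_x)\phi=T\phi$, that is,
\begin{equation}
\label{resolvent}
P\,T\phi=T\phi+P\,({\cal L}-\epsilon^2\mu)\,\phi\ .
\end{equation}
This identity has two consequences.

First, let $\phi$ be homogeneous of degree $p>0$, and smooth and positive away from the origin. If ${\cal L}\phi<\epsilon^2\mu\phi$ on the unit circle, then $PT\phi\le a\,T\phi$ for some $a<1$. As $T\phi$ is comparable to $|w|^p$, iteration yields $K(p,\mu)<1$. The opposite strict inequality likewise yields $K(p,\mu)>1$. Therefore
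\begin{equation}
\label{test}
\min\frac{{\cal L}\phi}{\epsilon^2\phi}\ \le\ g(p)\ \le\ \max\frac{{\cal L}\phi}{\epsilon^2\phi}\ .
\end{equation}

Second, let $p=n$ be even. Then $T$ and $P$ act invertibly on the homogeneous polynomials of degree $n$. Each such polynomial is bounded by a multiple of the polynomial $|w|^n$, so $K(n,\mu)$ is the spectral radius of $P$ on this space. It is thus continuous in $\mu$ and equals $1$ at $\mu=g(n)$. Moreover, $P$ preserves the cone of nonnegative polynomials. A matrix that preserves a closed, pointed, convex cone with interior points has its spectral radius as an eigenvalue \cite{BermanPlemmons94}. Writing the eigenvector as $T\phi$ in Eq.\ (\ref{resolvent}), we conclude that {\em $g(n)$ is a real eigenvalue of $\epsilon^{-2}{\cal L}$ on the homogeneous polynomials of degree $n$.}

\subsection{Moments of even order\label{even}}

We now exclude large real eigenvalues, for all even $n\ge2$ and all $\epsilon$ at once. Write $\lambda:=\epsilon^{-2}$, and represent a homogeneous polynomial as $x^nf(z)$ with $z=y/(\epsilon x)$ and $\deg f\le n$. The operator $\epsilon^{-2}{\cal L}$ becomes
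\begin{equation}
f(z)\ \mapsto\ nzf(z)-z^2f'(z)+\lambda\left[f(z-1)-f(z)\right]\ .
\end{equation}
Let $\mu$ be a real eigenvalue, let $k!\,\psi_k$ be the value of a left eigenvector on $z^k$, and put $\psi(\zeta):=\sum_{k=0}^n\psi_k\zeta^k$. With $[\zeta^k]$ denoting a Taylor coefficient, the eigenvalue equations read
\begin{equation}
\label{recursion}
(k+1)(n-k)\,\psi_{k+1}=[\zeta^k]\left\{\left[\mu+\lambda\left(1-e^{-\zeta}\right)\right]\psi(\zeta)\right\}\ ,\qquad k=0,\ldots,n\ .
\end{equation}
If $\psi_0$ vanished, all $\psi_k$ would. We may thus take $\psi_0=1$. Equation (\ref{recursion}) says that
\begin{equation}
\label{ode}
\zeta\psi''-n\psi'+\left[\mu+\lambda\left(1-e^{-\zeta}\right)\right]\psi=O(\zeta^{n+1})\ .
\end{equation}

The series of $1-e^{-\zeta}$ alternates, which hides the sign of the last equation in (\ref{recursion}). The central step is a change of variable that removes all alternation. Choose
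\begin{equation}
\label{eta}
\eta_n:=\min\left(1,\frac{3}{200}\,C_n\epsilon^2\right)\ ,\qquad b:=4+\eta_n\ ,\qquad
\zeta=b\,\ell\ ,\qquad \ell=-\ln(1-u)\ .
\end{equation}
(The choice $b=4$ would do for even orders. The margin $\eta_n$ is needed in Sec.\ \ref{real}.) By Eq.\ (\ref{ode}), the function $Y(\ell):=\ell^{-n/2}\psi(b\ell)$ satisfies
\begin{equation}
\frac{d^2Y}{d\ell^2}+\left[\frac{b\mu+b\lambda(1-e^{-b\ell})}{\ell}-\frac{C_n}{4\ell^2}\right]Y=O(\ell^{n/2})\ .
\end{equation}
Let $W(u):=e^{-\ell/2}Y$, and let primes now denote $d/du=e^\ell\,d/d\ell$. We have
\begin{equation}
W''=e^{3\ell/2}\left(\frac{d^2Y}{d\ell^2}-\frac Y4\right)\ ,\qquad
e^{2\ell}\left(\frac1\ell-\frac1{\ell^2}\right)=(\ln\ell)''=\left(\ln\frac\ell u\right)''-\frac1{u^2}\ .
\end{equation}
It follows that
\begin{equation}
\label{normal}
W''+\left[q(u)-\frac{C_n}{4u^2}\right]W=O(u^{n/2})\ ,
\end{equation}
where
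\begin{equation}
\label{q}
q(u)=\frac{1}{4(1-u)^2}+\frac{C_n}{4}\left(\ln\frac\ell u\right)''
+\left(b\mu-\frac{C_n}4\right)\frac1u\int_1^2\frac{da}{(1-u)^a}
+b\lambda\int_{2-b}^{2}\frac{da}{(1-u)^a}\ =:\sum_{i\ge-1}q_iu^i\ .
\end{equation}
For $b=4$ the last integral is $2\sinh(2\ell)/\ell$, which plainly has nonnegative coefficients in $u$. For the choice (\ref{eta}), it is verified in the Appendix that
\begin{equation}
\label{positive}
\mu\ge\frac{C_n}{4b}\quad\Longrightarrow\quad q_i\ge\frac{i+1}{4}\quad\mbox{for all $i\ge-1$.}
\end{equation}

Expand $W=u^{-n/2}\sum_{k\ge0}W_ku^k$, where $W_0=1$. Comparing the coefficients of $u^{k-2-n/2}$ in Eq.\ (\ref{normal}) gives
\begin{equation}
\label{W}
k\,(n+1-k)\,W_k=\sum_{i=-1}^{k-2}q_i\,W_{k-2-i}\ ,\qquad k=1,\ldots,n+1\ .
\end{equation}
Suppose that $\mu\ge C_n/(4b)$. By induction, $W_1,\ldots,W_n\ge0$. For $k=n+1$, the left side of Eq.\ (\ref{W}) is zero, whereas the right side is at least $q_{n-1}W_0\ge n/4$. This is a contradiction. Every real eigenvalue is therefore less than $C_n/(4b)$. In particular,
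\begin{equation}
\label{bound}
g(n)<\frac{C_n}{16+4\eta_n}\le\frac{C_n}{16}-\frac{C_n\eta_n}{80}\qquad\mbox{for all $\epsilon>0$.}
\end{equation}

To see that $C_n/16$ cannot be lowered, we expand $g$ for small $\epsilon$. We do this for real $p$ and uniformly in $p$, since that will be needed again. Put $\delta:=p\epsilon$, and let $\theta$ be the polar angle of $w$. Take $\phi=e^{pH}$ with $H=\ln|w|+h_1+h_2+h_3$, where $h_k$ is a homogeneous polynomial of degree $k$ in $(\epsilon,\delta)$ whose coefficients are smooth periodic functions of $\theta$. Then
\begin{equation}
\frac{{\cal L}\phi}{\phi}=\delta\,\Psi\ ,\qquad
\Psi:=y\partial_xH+\frac1\delta\left[\exp\!\left(\delta\,\frac{TH-H}{\epsilon}\right)-1\right]\ .
\end{equation}
With $\theta$, $\epsilon$, and $\delta$ regarded as independent variables, $\Psi$ is smooth, also where $\epsilon$ or $\delta$ vanishes. Since $y\partial_x-x\partial_y=-\partial_\theta$, it is zero at $\epsilon=\delta=0$. Its Taylor term of degree $k=1,2,3$ in $(\epsilon,\delta)$ is $-\partial_\theta h_k$ plus an expression that involves only $h_1,\ldots,h_{k-1}$. We can thus choose the $h_k$ successively so that these three terms do not depend on $\theta$. The remainder is $O[(|\epsilon|+|\delta|)^4]$. Hence, for $(1+|p|)|\epsilon|$ below an absolute constant,
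\begin{equation}
\label{formal}
\frac{{\cal L}\phi}{\epsilon^2\phi}=a_0(p)+a_1(p)\,\epsilon+a_2(p)\,\epsilon^2+O\!\left[|p|\,(1+|p|)^4|\epsilon|^3\right]\ ,
\end{equation}
with an absolute implied constant. Here $a_k$ is a polynomial of degree at most $k+2$ with $a_k(0)=0$. The construction is valid for either sign of $p$ and $\epsilon$. By Eq.\ (\ref{test}), the right side is also an expansion of $g(p)$ for $p,\epsilon>0$.

The polynomials are fixed by symmetry and two special values. The integral over the unit circle of a homogeneous function of degree $-2$ is invariant under linear substitutions of determinant one. In the resulting pairing of the degrees $p$ and $-2-p$, the adjoint of ${\cal L}={\cal L}_\epsilon$ is ${\cal L}_{-\epsilon}$. From our test function of degree $-2-p$ we obtain two positive approximate eigenfunctions of ${\cal L}_{-\epsilon}$, one by the reflection $y\to-y$ and one by the substitution $\epsilon\to-\epsilon$. Pairing each with $\phi$ gives
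\begin{equation}
a_k(p)=a_k(-2-p)=(-1)^ka_k(-2-p)\ .
\end{equation}
So $a_1=0$, while $a_0$ is a multiple of $C_p$, and $a_2$ is a combination of $C_p$ and $C_p^2$. The Appendix shows that $g(2)=1/2-\epsilon^2/32+O(\epsilon^4)$ and $g(4)=3/2-21\epsilon^2/64+O(\epsilon^4)$. This determines
\begin{equation}
\label{expansion}
g(p)=\frac{C_p}{16}+\frac{C_p\,(8-5C_p)}{8192}\,\epsilon^2+O\!\left[p\,(1+p)^4\epsilon^3\right]\ .
\end{equation}

Condition (\ref{main}) is the same as $C_p/16\le p/\kappa$. Equations (\ref{criterion}), (\ref{bound}), and (\ref{expansion}), together with Theorem \ref{th_tail}, now prove the main result.

\begin{theorem}
\label{th_even}
Let the input be Poissonian and let $n\ge2$ be even. The $n$th moment of the membrane potential converges at every input rate if and only if $\gamma\le16/[e(n+2)]$. For any larger $\gamma$, it is unbounded at all sufficiently high rates.
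\end{theorem}

For $n=2$ the limit is $4/e$, with the end point included. For the kurtosis it is $8/(3e)$.

\subsection{Moments of real order and the smallest tail exponent\label{real}}

Let
\begin{equation}
\alpha_*:=\frac{16}{e\gamma}-2\ .
\end{equation}
By Eqs.\ (\ref{criterion}) and (\ref{expansion}), $\alpha\to\alpha_*$ for $\rho\to0$ whenever $\alpha_*>0$, and condition (\ref{main}) is necessary for every real $p>0$. We turn to its sufficiency.

Let $n\le p<n+2$ with $n\ge2$ even. The product $C_n\eta_n$ increases with $n$. Convexity of $g$ and Eq.\ (\ref{bound}) thus give
\begin{equation}
\label{chord}
g(p)<\frac{(2n+4)\,p-C_n}{16}-\frac{C_n\eta_n}{80}\ \le\ \frac{C_p+1}{16}-\frac{C_n\eta_n}{80}\ .
\end{equation}
Suppose that $n\le\alpha_*<n+2$, and take $p=C_n/(2n+2-\alpha_*)$, which lies in $[n,n+2)$. The first fraction in Eq.\ (\ref{chord}) then equals $p/\kappa$. At every rate, therefore,
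\begin{equation}
\label{explicit}
\alpha>\frac{n(n+2)}{2n+2-\alpha_*}=\alpha_*-\frac{(\alpha_*-n)(n+2-\alpha_*)}{2n+2-\alpha_*}\ \ge\ \alpha_*-\frac1n\ .
\end{equation}

For large $p$ the loss from interpolation can be removed altogether. By Eq.\ (\ref{expansion}), there is an absolute constant $\delta_1>0$ such that $g(p)<C_p/16$ whenever $p\ge1$ and $p\epsilon\le\delta_1$. Indeed, for $p\ge1$ the second term is at most $-p^4\epsilon^2/4096$, and the remainder is $O(p^5\epsilon^3)$. Let $p\ge p_0:=\max(4,\,2+19/\delta_1)$, with $n$ as above, and distinguish two cases.
\begin{itemize}
\item If $C_n\epsilon\ge19$, then $C_n\eta_n\ge5$, and Eq.\ (\ref{chord}) gives $g(p)<C_p/16$.
\item If $C_n\epsilon<19$, then $p\epsilon<19/n\le\delta_1$, and again $g(p)<C_p/16$.
\end{itemize}
Thus condition (\ref{main}) is sufficient for all real $p\ge p_0$.

Some restriction on $p$ is unavoidable. For $C_p<8/5$, the second term in Eq.\ (\ref{expansion}) is positive, so that $g(p)>C_p/16$ for small $\epsilon$. We collect these conclusions.

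\begin{theorem}
\label{th_real}
Let the input be Poissonian.

(a) There is an absolute constant $p_0$ such that, for every real $p\ge p_0$, the $p$th moment converges at every rate if and only if $\gamma\le16/[e(p+2)]$.

(b) Let $\gamma\le4/e$, and let $n$ be the largest even integer not exceeding $\alpha_*$. Then $\alpha_*-1/n\le\inf_\rho\alpha\le\alpha_*$. If $\alpha_*=n$ or $\alpha_*\ge p_0$, the infimum equals $\alpha_*$ and is not attained at any finite rate.

(c) For $0<p<\sqrt{13/5}-1=0.612\ldots$ and $\gamma=16/[e(p+2)]$, the $p$th moment is unbounded at all sufficiently high rates.
\end{theorem}

For the value $\gamma=0.1$ used in the simulations of Ref.\ \cite{Hillenbrand02}, Eq.\ (\ref{explicit}) places the smallest tail exponent between $56.84$ and $56.87$.

\subsection{High input rates and persistent oscillations\label{oscillations}}

We now admit any interval distribution allowed in Sec.\ \ref{model}. We let $\rho\to0$, keeping $\gamma$ and the distributions of $\xi$ and $s$ fixed. Put
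\begin{equation}
D:=\kappa c^2\ ,\qquad X:=x-\mean{s}\ ,\qquad \tilde s:=s-\mean{s}\ ,\qquad R^2:=X^2+y^2\ .
\end{equation}
Up to terms of order $\epsilon^3$, one step of Eq.\ (\ref{chain}) changes $(X,y)$ by
\begin{equation}
\label{step}
\epsilon\begin{pmatrix}\xi y\\ \tilde s-X\end{pmatrix}
+\epsilon^2\xi\begin{pmatrix}\tilde s-X-(X+\mean{s})/\kappa\\ -y/\kappa\end{pmatrix}\ .
\end{equation}
The transition operator of the chain is accordingly ${\cal P}=1+\epsilon\Omega+\epsilon^2\Gamma+O(\epsilon^3)$, where
\begin{equation}
\Omega=y\partial_X-X\partial_y\ ,\qquad
\Gamma=\frac12\left(\Omega^2+y\partial_y-X\partial_X+c^2y^2\partial_X^2+\sigma^2\partial_y^2\right)
-\frac1\kappa\left[(X+\mean{s})\,\partial_X+y\partial_y\right]\ .
\end{equation}
A function $f(R)$ is annihilated by the generator $\Omega$ of rotations. The average of $\kappa\Gamma f$ over the angle is
\begin{equation}
\label{A}
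{\cal A}f:=-Rf'+\frac D{16}\left(R^2f''+3Rf'\right)+\frac{\kappa\sigma^2}4\left(f''+\frac{f'}R\right)\ .
\end{equation}
The function $h:=(2\pi)^{-1}\int_0^{2\pi}d\vartheta\,\vartheta\,e^{\vartheta\Omega}(\kappa^{-1}{\cal A}f-\Gamma f)$ solves $\Omega h=\kappa^{-1}{\cal A}f-\Gamma f$. Hence
\begin{equation}
\label{average}
{\cal P}(f+\epsilon h)=f+\epsilon h+\rho\,{\cal A}f+O(\epsilon^3M)\ ,\qquad h=O(M)\ .
\end{equation}
We use this in three cases. For the full chain, $f=M=m^p$ with $m=(1+R^2)^{1/2}$. For the linear chain obtained by setting $s\equiv0$, we take $m=R$ and either $f=M=R^p$, or $f=\ln R$ and $M=1$.

The error term is justified as follows. In each case, the derivatives of $f$ and $h$ of order $k\ge1$ are $O(Mm^{-k})$. A step has length at most $\epsilon Nm$, where $N$ is a constant multiple of $1+\xi$, and the error in Eq.\ (\ref{step}) is $O(\epsilon^3N^3m)$. If $\epsilon N\le1/2$, Taylor's formula leaves a remainder $O(\epsilon^3N^3M)$. If $\epsilon N>1/2$, the increment of $f+\epsilon h$ and each term of its expansion are $O[(\epsilon N)^{p+4}M]$. For the logarithm, this holds with $p=0$ because $\|U^{-1}\|=\|U\|$. As $N$ has all moments, Eq.\ (\ref{average}) follows.

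Iterating Eq.\ (\ref{average}) for the linear chain yields, for fixed $p>0$,
\begin{equation}
\nu(p)=1+\rho\,p\left[\frac{D\,(p+2)}{16}-1\right]+O(\epsilon^3)\ ,\qquad
L\ge\rho\left(\frac D8-1\right)+O(\epsilon^3)\ .
\end{equation}
Thus $\alpha\to16/D-2$ if $D<8$, whereas $\alpha=0$ for small $\rho$ if $D>8$.

Assume from here on that $D<8$ and $\sigma>0$. For $0<p<16/D-2$ and $f=(1+R^2)^{p/2}$, the ratio ${\cal A}f/f$ has a negative limit for $R\to\infty$. With $\tilde f:=f+\epsilon h$, Eq.\ (\ref{average}) then gives ${\cal P}\tilde f\le(1-k_1\rho)\tilde f+k_2\rho$ for small $\rho$, with positive constants $k_1,k_2$. By iteration and Fatou's lemma, the stationary mean of $f$ is bounded uniformly in $\rho$. The stationary distributions are therefore tight.

Start the chain in its stationary distribution at $j=0$, and remove the fast rotation by setting $Z_j:=e^{\ii\epsilon j}(X_j+\ii y_j)$. Equation (\ref{step}) becomes
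\begin{equation}
\label{Z}
Z_{j+1}-Z_j=\epsilon\,(\xi_j-1)\,\frac{Z_j-e^{2\ii\epsilon j}\bar Z_j}{2\ii}+\ii\epsilon\,e^{\ii\epsilon j}\tilde s_j
-\rho\left(Z_j+\frac\kappa2\,e^{2\ii\epsilon j}\bar Z_j+\mean{s}e^{\ii\epsilon j}\right)+\ldots\ .
\end{equation}
The omitted terms are affine in $Z_j$ and $\bar Z_j$. Their coefficients are independent for different $j$, with means $O(\epsilon^3)$ and variances $O(\epsilon^4)$, so that their sums over $O(1/\rho)$ steps tend to zero. The sums $\rho\sum_{j<t/\rho}e^{\ii k\epsilon j}$ with $k=1,2,4$ are $O(\epsilon)$. By the functional central limit theorem of Lindeberg, the three processes
\begin{equation}
\frac{\sqrt\rho}{c}\sum_{j<t/\rho}(\xi_j-1)\ ,\qquad
\frac{\sqrt\rho}{c}\sum_{j<t/\rho}e^{2\ii\epsilon j}(\xi_j-1)\ ,\qquad
\frac{\sqrt\rho}{\sigma}\sum_{j<t/\rho}\ii e^{\ii\epsilon j}\tilde s_j
\end{equation}
therefore converge jointly to independent Brownian motions $\beta_0,\beta_1,\beta_2$ with $\smean{|\beta_k(t)|^2}=t$. The first is real, and the other two are complex and isotropic.

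Equation (\ref{Z}) is a linear stochastic equation. Its driving processes converge in distribution, jointly with the initial value along a subsequence. On bounded time intervals, their martingale parts have bounded mean quadratic variation and their drifts have bounded total variation. Under these conditions the solutions converge in distribution to the unique solution of the limiting equation, by Theorem 5.4 of Ref.\ \cite{KurtzProtter91}. Along any subsequence for which the stationary distributions converge, to $\varpi$ say, $Z_{\lfloor t/\rho\rfloor}$ thus tends to the solution of the It\^o equation
\begin{equation}
\label{sde}
dZ=-Z\,dt+\frac{\sqrt D}{2\ii}\left(Z\,d\beta_0-\bar Z\,d\beta_1\right)+\sigma\sqrt\kappa\,d\beta_2
\end{equation}
with initial distribution $\varpi$.

It remains to identify $\varpi$. For $j=\lfloor\vartheta/\epsilon\rfloor$ we have $j\rho\to0$, so $Z_j-Z_0\to0$ in probability. Stationarity of $X_j+\ii y_j$ then shows that $\varpi$ is invariant under rotation by any angle $\vartheta$. Consequently $Z(t)$ has the distribution $\varpi$ for every $t$. The diffusion (\ref{sde}) is elliptic and nonexplosive, and so it has at most one stationary distribution. Its generator is ${\cal A}$ plus a function of $R$ times $\Omega^2$. With $a(R):=DR^2/16+\kappa\sigma^2/4$, Eq.\ (\ref{A}) can be written as
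\begin{equation}
{\cal A}f=\frac{a^{8/D}}{R}\left(R\,a^{1-8/D}f'\right)'\ .
\end{equation}
The diffusion is hence reversible for the planar density proportional to $a^{-8/D}$, which is integrable because $D<8$. This density is $\varpi$, independently of the subsequence. Integrating it over $y$ completes the proof of our last result.

\begin{theorem}
\label{th_osc}
Under the assumptions of Sec.\ \ref{model}, let $D=e\gamma c^2$, and let $\rho\to0$ with $\gamma$ and the distributions of $\xi$ and $s$ fixed. If $D>8$, there is no stationary state for small $\rho$. If $D<8$, there is one for small $\rho$, and its tail exponent tends to $16/D-2$. If also $\sigma>0$, then in the stationary state
\begin{equation}
V(t_j)=\mean{s}+{\rm Re}\left(e^{-\ii\epsilon j}Z_j\right)\ ,
\end{equation}
where the process $Z_{\lfloor t/\rho\rfloor}$ converges in distribution to the stationary solution of Eq.\ (\ref{sde}). The distribution of $V(t_j)$ tends to the Student distribution with density proportional to
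\begin{equation}
\label{student}
\left[1+\frac{c^2\,(V-\mean{s})^2}{4\sigma^2}\right]^{1/2-8/D}\ .
\end{equation}
\end{theorem}

One cycle takes $2\pi/\epsilon$ inputs, while amplitude and phase change only over about $1/\rho$ inputs. The number of coherent cycles thus grows like $\rho^{-1/2}$.

\section{Summary and discussion\label{discussion}}

For Poisson input, I have determined the largest PSP amplitude at which a given moment of the membrane potential converges regardless of the input rate. The answer (\ref{main}) is proved for all even orders and all sufficiently large real orders. I have not evaluated the constant $p_0$. For the remaining orders above $2$, I have proved only the slightly weaker bound (\ref{explicit}), and it is open whether Eq.\ (\ref{main}) is sufficient there as well.

Divergence of the variance is distinct from the loss of the stationary state. For Poisson input of high rate and $4/e<\gamma<8/e$, the variance diverges, yet the distribution of the potential converges.

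\subsection{Moments of random oscillators}

The matrices $U(\xi)$ describe a string with equal masses at random spacings or, for Poisson input, a particle among random point scatterers \cite{Dyson53,FrischLloyd60}. In that literature, $g(p)$ is called a generalized Lyapunov exponent. Closed moment equations for oscillators with Poisson kicks are due to van Kampen \cite{vanKampen80}, and Vallejos and Anteneodo \cite{VallejosAnteneodo12} evaluated the second and fourth orders. Texier \cite{Texier20} and Comtet, Texier, and Tourigny \cite{Comtet19} formulated the spectral problem at general order and obtained the first two cumulants of the growth. The differential operator in Eq.\ (\ref{ode}), the reduction to finite dimension at even orders, and the pairing of the degrees $p$ and $-2-p$ belong to that theory.

The form $p(p+2)$ of the exponent in the limit of weak noise is also classical, as is its derivation from approximate eigenfunctions \cite{Arnold97,KhasminskiiMoshchuk98}. Section \ref{oscillations} applies the method of stochastic averaging \cite{Stratonovich67}, and distributions of the type (\ref{student}) are a familiar outcome of combined additive and multiplicative noise \cite{BiroJakovac05}.

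What is new here, to my knowledge, is that the weak-noise value is a strict upper bound at {\em every} noise strength, for all even and all large orders. So is the positivity in Eq.\ (\ref{q}) on which this rests. The bound depends on the discreteness of the input. Replacing the Poisson stream by Gaussian white noise of the same mean and variance amounts to truncating $1-e^{-\zeta}$ after the quadratic term in Eq.\ (\ref{recursion}). The bound then fails already for $n=4$; see the Appendix.

\subsection{Fluctuations in neural systems}

Non-Gaussian subthreshold statistics have been analyzed in detail for conductance-based point neurons \cite{RichardsonGerstner05,BrighamDestexhe15,Becker24}. Without injected current, the potential in such models stays between the extreme reversal potentials, and all moments exist. In Eq.\ (\ref{V}), by contrast, the amplitude of a PSP is fixed at its onset, so that a cluster of inputs can overshoot. The power-law tail is a property of this linear summation. In a real cell it would be cut off by saturation and by spiking.

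Theorem \ref{th_osc} establishes, in the limit of high rate, the noise-driven oscillations proposed in Ref.\ \cite{Hillenbrand02}. They require neither a finite variance of the potential nor $\sigma^2\gg\smean{s}^2$. The theorem also quantifies the activation by hyperpolarizing input that was simulated there. Let $s=\pm s_0$, and let the threshold be $V_{\rm th}>s_0$. According to Eq.\ (\ref{student}), the limiting probability of exceeding the threshold is a decreasing function of $(V_{\rm th}-\smean{s})/\sigma$, where $\sigma^2=s_0^2-\smean{s}^2$. It tends to zero with the fraction of hyperpolarizing inputs, and it is largest when that fraction is $(1-s_0/V_{\rm th})/2$.

\appendix
\section{}

We first prove Eq.\ (\ref{positive}). The coefficient of $u^i$ in $(1-u)^{-a}=e^{a\ell}$ is $(a)_i/i!$, where $(a)_i=a(a+1)\cdots(a+i-1)$. The first term of Eq.\ (\ref{q}) contributes $(i+1)/4$ to $q_i$. The third term has nonnegative coefficients if $\mu\ge C_n/(4b)$. For the second term we note that
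\begin{equation}
u\left(\ln\frac\ell u\right)'=\frac{e^\ell-1}{\ell}-1=\int_0^1da\left[(1-u)^{-a}-1\right]=\frac u2+\frac{5u^2}{12}+\frac{3u^3}8+\ldots\ .
\end{equation}
The integral shows that all coefficients are positive. The second term thus has positive coefficients, and it contributes $3C_n/16$ to $q_1$.

The fourth term contributes $b\lambda I_i$ to $q_i$ for $i\ge0$, where $I_i:=\int_{-2-\eta}^2da\,(a)_i/i!$ and $\eta=\eta_n\le1$. Clearly $I_0>0$ and $I_2\ge8/3$. For $i\ge3$, we split the range of integration into four parts.
\begin{itemize}
\item On $[1,2]$, the integrand is at least $1$.
\item The part $[-1,1]$ gives a Taylor coefficient in $u$ of $2\sinh(\ell)/\ell$, which is nonnegative.
\item On $[-2,-1]$, the integrand is nonnegative.
\item On $[-2-\eta,-2]$, its modulus is at most $1$, since $|a(a+1)(a+2)|\le3!$ and $|a+l|\le l+1$ for $l\ge3$.
\end{itemize}
Hence $I_i\ge1-\eta\ge0$. The only negative coefficient is $I_1=-2\eta-\eta^2/2$. By Eq.\ (\ref{eta}),
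\begin{equation}
b\lambda\,|I_1|\le\frac{25}2\,\lambda\eta\le\frac{3C_n}{16}\ ,
\end{equation}
which is compensated by the second term. This proves Eq.\ (\ref{positive}).

Next, we solve Eq.\ (\ref{recursion}) for $\psi_1,\ldots,\psi_n$ and insert the result into the equation for $k=n$. For $n=2$ and $n=4$, respectively, this gives
\begin{eqnarray}
\mu^3+\lambda\,(4\mu-2)&=&0\ ,\\
\label{quintic}
\mu^5+\lambda\left(20\mu^3-42\mu^2+48\mu-24\right)+\lambda^2\,(64\mu-96)&=&0\ .
\end{eqnarray}
By Eqs.\ (\ref{test}) and (\ref{formal}), the roots $g(2)$ and $g(4)$ stay bounded for $\lambda=\epsilon^{-2}\to\infty$. Therefore
\begin{equation}
g(2)=\frac12-\frac{\epsilon^2}{32}+O(\epsilon^4)\ ,\qquad g(4)=\frac32-\frac{21\,\epsilon^2}{64}+O(\epsilon^4)\ .
\end{equation}
For Gaussian white noise, the terms $48\mu-24$ are absent from Eq.\ (\ref{quintic}). The root is then $3/2+27\epsilon^2/64+O(\epsilon^4)$, which exceeds $C_4/16$ for small $\epsilon$.

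\end{document}
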